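\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\nb}{\bar{\eta}}
\newcommand{\ex}{\mathrm{e}}

\title{On the existence of prescribed-time controllers\\ that are robust to measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-varying gains can regulate a state exactly at a prescribed time despite matched disturbances of unknown bound, but arbitrarily small measurement noise makes the standard designs diverge. We study when some other causal controller can be both exact and robust. Consider nonlinear plants with a noisy state measurement whose unactuated dynamics are known and affine in the actuated states. We prove that small-time null controllability is necessary and sufficient for a stable, exact and robust controller to exist for every deadline. Under small noise, the terminal error is at most three times the noise bound. For a constant input gain this factor tends to one, which is optimal. For uncertain plants in normal form, a linear error bound holds for noise of any size. The robustness concerns the state: some noise necessarily makes the input unbounded at the deadline. The affine structure cannot simply be dropped, since for generic single-input plants of order at least three no causal controller is both exact and robust. For linear plants with matched disturbances and output feedback, we give a necessary and sufficient algebraic condition.
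\end{abstract}

\section{Introduction}

Prescribed-time control aims at bringing the state of a system to the origin at an instant $T$ chosen by the user. Since the work of \citet{Song2017}, the main tool has been a time-varying gain (TVG) that grows without bound as $t\to T$; see the survey by \citet{Song2023}. The distinctive benefit of such a gain is that regulation remains exact under every bounded matched disturbance, although the controller knows no bound for it.

The drawback is measurement noise, as noted by \citet{Chitour2020}. \citet{Aldana2023} proved that arbitrarily small noise causes divergence in any integrator chain of order at least two whose static feedback has an \emph{absolute deadline}, meaning that convergence at $T$ holds from every state at every earlier time. They also showed that the usual workarounds give up exactness or remain fragile, and they proposed nonlinear and strict-feedforward plants as the next cases to study.

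Some designs do tolerate noise, but they lose the benefit described above. For linear plants, the controller of \citet{Polyakov2023} is input-to-state stable with respect to noise and rejects matched disturbances below a threshold. The delayed feedback of \citet{Zhang2026} guarantees an error bound proportional to the sum of the noise and disturbance bounds. The limits obtained by \citet{AbdelAal2026} concern the gain required in the absence of noise. For general nonlinear plants, controllability is known to yield small-time local stabilization under additional hypotheses \citep{Coron1995}, and stabilization that tolerates small measurement errors if the controller has memory \citep{Ledyaev1997}. Neither result rejects persistent disturbances exactly. To our knowledge, it has not been determined which plants allow exact rejection of disturbances of unknown bound together with robustness to noise.

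This paper addresses that question over the class of all causal controllers. We first show that an absolute deadline is fragile for every underactuated plant with a constant input matrix (Proposition~\ref{prop:deadline}). Our main result is that exactness does not require this fragility. Suppose that the whole state is measured and that the unactuated dynamics are known and affine in the actuated states. Then small-time null controllability, which is already needed without noise or disturbances, yields an exact controller whose terminal error is proportional to the noise, for small noise (Theorem~\ref{thm:main}). For the normal-form plants of \citet{Song2017}, noise of any size is allowed. In contrast, a generic nonlinear dependence on a scalar actuated state defeats every causal controller when the order is at least three (Theorem~\ref{thm:obstruction}). This happens even for controllable strict-feedforward plants. Finally, we characterize the linear plants with matched disturbances for which output feedback suffices (Theorem~\ref{thm:output}).

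Several tools come from earlier work. Stages accumulating at the deadline were used by \citet{CoronNguyen2017}. Our inner loop applies the barrier idea of funnel control \citep{Ilchmann2002} to an integrated error, and its analysis uses integration by parts as in averaging theory \citep{Kurzweil1987}. The negative results disguise noise as a legitimate signal, as do \citet{Levant1998}, \citet{Seeber2023} and \citet{Aldana2023}.

\medskip
\noindent\textbf{Notation:} Vectors and matrices are written in boldface. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and balls are centered at the origin. The vector $\mb{i}$ is $[1,0,\dots,0]^T$, and $\mb{M}^+$ is the pseudoinverse of $\mb{M}$. Relations involving derivatives hold almost everywhere.

\section{Preliminaries and definitions}

We consider, for $t\in[0,T)$, the plant
\begin{equation}\label{eq:plant}
\dot{\bxi}=\mb{F}(\bxi,\bze),\qquad
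\dot{\bze}=b(t,\x)\mb{u}+\mb{d}(t,\x),\qquad
\y=\x+\bet(t),
\end{equation}
with state $\x=(\bxi,\bze)\in\RR^{n-m}\times\RR^m$ and $\x(0)=\x_0$. The blocks of $\y$ and $\bet$ carry the subscripts $\xi$ and $\zeta$. The map $\mb{F}$ is known and locally Lipschitz, with $\mb{F}(\mb{0})=\mb{0}$. The noise is measurable and satisfies $\|\bet(t)\|\le\nb$ for all $t$.

The scalar $b$ and the vector $\mb{d}$ are unknown. They are measurable in $t$, and locally bounded and locally Lipschitz in $\x$ uniformly in $t$. They satisfy
\begin{equation}\label{eq:uncertainty}
b(t,\x)\ge1,\qquad \|\mb{d}(t,\x)\|\le L\,\psi(\|\x\|),
\end{equation}
where $\psi\ge1$ is a known, continuous, nondecreasing function. In particular, every bounded measurable $\mb{d}(t)$ is allowed. \emph{The controller knows neither $L$ nor $\nb$.} The \emph{nominal plant} is \eqref{eq:plant} with $b=1$ and $\mb{d}=\mb{0}$.

A \emph{controller} is any rule that determines $\mb{u}$ on each interval $[0,t]$ from $\y$ on that interval. It may be nonlinear, hybrid or infinite dimensional. Closed-loop solutions are understood in the sense of Carath\'eodory, with a locally integrable input, and are assumed to be unique for as long as they exist.

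\begin{defn}[Exactness]
A controller is \emph{exact} at $T$ if, for $\bet=\mb{0}$ and all $\x_0,b,\mb{d}$, the solution exists on $[0,T)$ and $\lim_{t\to T^-}\x(t)=\mb{0}$. It is also \emph{stable} if each of these solutions has a bounded input and, for every $\epsilon>0$, there is $\delta>0$ such that $\|\x_0\|,L\le\delta$ implies $\|\x(t)\|,\|\mb{u}(t)\|\le\epsilon$ on $[0,T)$.
\end{defn}

\begin{defn}[Robust exactness]
A controller is \emph{robust exact} at $T$ if for every $R>0$ there are $N_R\in(0,R]$, $c_R>0$ and a bounded function $\beta_R$ with $\lim_{t\to T^-}\beta_R(t)=0$ such that, whenever $\|\x_0\|,L\le R$ and $\nb\le N_R$, the solution exists on $[0,T)$ and
\begin{equation}\label{eq:robust}
\|\x(t)\|\le\beta_R(t)+c_R\,\nb,\qquad t\in[0,T).
\end{equation}
It is \emph{globally} robust exact if one can take $N_R=R$ and $c_R$ independent of $R$.
\end{defn}

Taking $\nb=0$ shows that a robust exact controller is exact.

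\begin{defn}[Small-time null controllability]
The nominal plant is \emph{small-time null controllable} if the following holds for every $\tau>0$. Each $\x_0$ is steered to the origin at time $\tau$ by some bounded input, and these inputs can be chosen to tend uniformly to zero as $\x_0\to\mb{0}$.
\end{defn}

Exactness refers to the single initial time at which the controller is initialized. An absolute deadline asks for more. The following extension of Theorem~1-i) of \citet{Aldana2023} shows that this stronger requirement is incompatible with robustness whenever there is an unactuated state.

\begin{prop}\label{prop:deadline}
Let $m<n$ and $b=1$, fix $\mb{d}$, and consider a controller $\mb{u}=\mb{k}(t,\y,\bchi)$, $\dot{\bchi}=\mb{g}(t,\y,\bchi)$, where the state $\bchi$ may be absent. Suppose that, from every initial time $s\in[0,T)$ and every $(\x(s),\bchi(s))$, the noise-free solution exists on $[s,T)$ and satisfies $\lim_{t\to T^-}\x(t)=\mb{0}$. Then, for every $\nb>0$ and every initial condition, some noise bounded by $\nb$ yields $\limsup_{t\to T^-}\|\x(t)\|=\infty$.
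\end{prop}

\section{Robustness and its limits}

\subsection{Controllers for plants affine in the actuated states}

In this subsection we assume that
\begin{equation}\label{eq:affine}
\mb{F}(\bxi,\bze)=\mb{f}(\bxi)+\mb{G}(\bxi)\bze .
\end{equation}

\begin{thm}\label{thm:main}
For the plant \eqref{eq:plant}, \eqref{eq:uncertainty}, \eqref{eq:affine}, the following are equivalent:
\begin{enumerate}[label={\normalfont(\alph*)},nosep]
\item the nominal plant is small-time null controllable;
\item for every $T>0$, some controller is stable and exact at $T$;
\item for every $T>0$, some controller is stable and robust exact at $T$.
\end{enumerate}
If they hold, the controller \eqref{eq:controller} below has the following properties.
\begin{enumerate}[label={\normalfont\textbf{\roman*})}]
\item\label{itm:robust} It is robust exact. It is globally robust exact if $\mb{f}$ is globally Lipschitz and $\mb{G}$ is constant.
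\item\label{itm:gain} For all $R,\epsilon>0$ there is $N>0$ such that $\|\x_0\|,L\le R$ and $\nb\le N$ imply
\[
\limsup_{t\to T^-}\|\x(t)\|\le 3\nb,
\qquad\text{and}\qquad
\limsup_{t\to T^-}\|\x(t)\|\le(1+\epsilon)\nb\quad\text{if $b$ is constant.}
\]
\item\label{itm:stable} It is stable.
\end{enumerate}
\end{thm}

The controller has an outer loop that generates a reference for $\bze$ and an inner loop that tracks it.

\emph{Outer loop.} Let $t_j=T(1-2^{-j})$ for $j\ge0$, and call $[t_j,t_{j+1}]$ stage $j$. A \emph{plan from $\mb{a}$} on this stage is a trajectory $(\bxi,\bze)=(\mb{p},\mb{r})$ of the nominal plant, with bounded input, from $(\mb{a},\mb{0})$ to the origin. Its \emph{size} is the largest of the supremum norms of $\mb{p}$, $\mb{r}$ and $\dot{\mb{r}}$. By Lemma~\ref{lem:plans}, we can fix for each $\mb{a}$ a plan of size at most $\gamma_j(\|\mb{a}\|)$, where $\gamma_j$ is nondecreasing and tends to zero at zero. For $j\ge1$, choose $\delta_j>0$ with $\gamma_j(\delta_j)\le1/j$.

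On stage $0$, use the plan from $\y_\xi(0)$. On stage $j\ge1$, use the plan from $\y_\xi(t_j)$ provided that
\begin{equation}\label{eq:test}
\|\y_\xi(t_j)\|\le\delta_j .
\end{equation}
The first time this test fails, switch the outer loop off, that is, set $(\mb{p},\mb{r})=\mb{0}$ until $T$. Every plan used has size at most $S=\max\{1,\gamma_0(\|\y_\xi(0)\|)\}$, and $\mb{r}$ is Lipschitz on $[0,T)$.

\emph{Inner loop.} Let $1/\ell$ be the piecewise linear interpolation of a positive nonincreasing sequence whose value at $t_j$ is at most $\min\{1/8,\,(t_{j+1}-t_j)/4,\,\delta_{j+1}/(j+2)\}$. Then
\begin{equation}\label{eq:ell}
\ell\ge8,\qquad 0\le\dot\ell\le\frac{\ell^2}{4},\qquad \ell(t)\ge\frac{4}{T-t},\qquad \frac1{\ell(t_j)}\le\frac{\delta_{j+1}}{j+2}.
\end{equation}
Let $\varphi$ be locally Lipschitz and constant on $[0,1]$, with $\varphi(s)\ge\psi(2s)$ for all $s\ge0$. With $\mb{e}=\y_\zeta-\mb{r}$ and $\mu_i=\ell h^2(1+w_i^2)$, set
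\begin{equation}\label{eq:controller}
u_i=-\mu_i^2\,\varphi(\|\y\|)\,(e_i+w_i),\qquad
\dot w_i=\mu_ie_i,\qquad
\dot h=\|\mb{e}\|,
\end{equation}
for $i=1,\dots,m$. The initial values are $\mb{w}(0)=\mb{0}$ and $h(0)=K(S)$, with $K$ given in \eqref{eq:K}.

\begin{rem}
The inner loop cannot keep $\mb{e}$ small pointwise, because the noise may jump. It keeps $\mb{e}$ small on average, since $\ell h^2e_i$ is the derivative of the bounded function $\arctan w_i$. Under \eqref{eq:affine}, this suffices for $\bxi$ to follow its plan in the absence of noise, however large the disturbance is. A failure of \eqref{eq:test} therefore proves that noise is present, and that the remaining error in $\bxi$ is of the order of that noise.
\end{rem}

\begin{rem}
The global statement covers controllable linear plants and the normal form of \citet{Song2017}, with unknown input gain and locally Lipschitz uncertainty of any known growth $\psi$. The statements for small noise also cover smooth strict-feedback plants with known unactuated part and nonvanishing virtual gains, which are feedback equivalent to integrator chains. They cover nonholonomic plants $\dot{\bxi}=\mb{G}(\bxi)\bze$ as well, when the columns of $\mb{G}$ are smooth and bracket generating.
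\end{rem}

\subsection{Limitations shared by all controllers}

We return to a general $\mb{F}$. The next result shows that the factor one in Theorem~\ref{thm:main}-\ref{itm:gain} cannot be lowered, and that an estimate like \eqref{eq:robust} cannot include the input.

\begin{prop}\label{prop:limits}
Apply any robust exact controller for \eqref{eq:plant} to the nominal plant, and fix $\x_0$. For every sufficiently small $\nb>0$, some noise bounded by $\nb$ yields $\lim_{t\to T^-}\|\bze(t)\|=\nb$, and another yields $\int_0^T\|\mb{u}\|\,dt=\infty$.
\end{prop}

Without \eqref{eq:affine}, robustness may be unattainable altogether.

\begin{thm}\label{thm:obstruction}
Suppose that $\bze\mapsto\bm{\nu}^T\mb{F}(\mb{0},\bze)$ has a strict local minimum at $\bze=\mb{0}$ for some vector $\bm{\nu}$. Then there is $\rho>0$, depending only on $\mb{F}$, with the following property. For every exact controller and all $\x_0$, $\nb>0$ and $s_0\in[0,T)$, there is a noise bounded by $\nb$ and vanishing on $[0,s_0]$ for which the closed-loop solution of the nominal plant either ceases to exist before $T$ or satisfies $\|\x(t)\|>\rho$ at some $t\in(s_0,T)$. In particular, no robust exact controller exists.
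\end{thm}

\begin{rem}
Let $m=1$ and $\mb{F}\in C^2$. The hypothesis holds whenever $\partial_\zeta\mb{F}(\mb{0})$ and $\partial^2_\zeta\mb{F}(\mb{0})$ are linearly independent: choose $\bm{\nu}$ orthogonal to the first vector and with positive product with the second. For $n\ge3$, independence is an open and dense condition. In this sense the obstruction is generic.
\end{rem}

\begin{rem}\label{rem:funnel}
The obstruction is due to noise alone, because small-time null controllability yields an exact controller for every $\mb{F}$. Use the plans above, with the first one starting from $\x_0$, and the funnel law $u_i=-e_i/(\varepsilon(t)-|e_i|)$, where $\varepsilon$ is positive, nonincreasing and Lipschitz. Without noise, this law maintains $\|\mb{e}\|<\varepsilon$. If each $\varepsilon(t_j)$ is small enough, Gronwall's inequality keeps $\bxi$ within $\min\{\delta_{j+1},2^{-j}\}$ of its plan on stage $j$.
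\end{rem}

\subsection{Output feedback}

Consider the linear plant
\begin{equation}\label{eq:linear}
\dot{\x}=\mb{A}\x+\mb{B}\mb{u}+\mb{E}\mb{d}(t),\qquad \y=\mb{C}\x+\bet(t),
\end{equation}
where $\mb{B}$ and $\mb{E}$ have full column rank, $\operatorname{im}\mb{E}\subseteq\operatorname{im}\mb{B}$, and $\mb{d}$ is measurable with unknown bound $L$. Exactness and robust exactness are defined as before.

\begin{thm}\label{thm:output}
Let $T>0$ and consider \eqref{eq:linear}.
\begin{enumerate}[label={\normalfont\textbf{\roman*})}]
\item\label{itm:diverge} If $\operatorname{rank}\mb{C}\mb{E}<\operatorname{rank}\mb{E}$, then for every exact controller and all $\x_0$, $\mb{d}$ and $\nb>0$, some continuous noise bounded by $\nb$ yields $\limsup_{t\to T^-}\|\x(t)\|=\infty$.
\item\label{itm:iff} A robust exact controller exists if and only if $(\mb{A},\mb{B})$ is controllable, $\operatorname{rank}\mb{C}\mb{E}=\operatorname{rank}\mb{E}$, and
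\begin{equation}\label{eq:zeros}
\begin{bmatrix}\lambda\mb{I}-\mb{A}&-\mb{E}\\ \mb{C}&\mb{0}\end{bmatrix}
\quad\text{has full column rank for all }\lambda\in\mathbb{C}.
\end{equation}
In that case, a globally robust exact controller exists.
\end{enumerate}
\end{thm}

\begin{rem}
The last two conditions are familiar from linear unknown-input observers \citep{Hautus1983}, and the sufficiency proof uses that construction. Item~\ref{itm:diverge} shows that no nonlinear, time-varying or hybrid scheme avoids the rank condition. In particular, for an integrator chain with $n\ge2$ in which only $x_1$ is measured, every exact controller can be made to diverge, whether or not it has an absolute deadline.
\end{rem}

\section{Discussion}

\citet{Aldana2023} examine two workarounds. The first stops the algorithm at a time $t_{\rm stop}<T$. For the standard designs, a later stop reduces the residual error but increases the sensitivity to noise without bound. Estimate \eqref{eq:robust} removes this conflict for the state, since $\beta_R(t_{\rm stop})$ tends to zero while $c_R$ stays fixed. A conflict with the input amplitude remains, and Proposition~\ref{prop:limits} shows that it cannot be designed away.

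The second workaround switches the controller off when the measurement \emph{enters} a fixed neighborhood of the origin, which noise can prevent. The test \eqref{eq:test} switches off only the outer loop, and does so when the measurement is found \emph{outside} a shrinking neighborhood. No disturbance can trigger it in the absence of noise, so exactness is preserved.

The results have limits. Theorem~\ref{thm:main} needs an exact model of the unactuated dynamics and takes the open-loop plans as given. Outside its global case, the tolerated noise level may depend on $R$. Its gains were chosen to make the proof simple. Plants that satisfy neither \eqref{eq:affine} nor the hypothesis of Theorem~\ref{thm:obstruction} are not classified here.

\section{Illustrative Examples}

For the double integrator, the benefit of disregarding late measurements of $\bxi$ can be seen with a linear controller. Let $T=1$, $\dot x_1=x_2$ and $\dot x_2=u+d(t)$ with $d$ bounded. \citet{Aldana2023} show that $u=-6y_1/(1-t)^2-4y_2/(1-t)$ diverges under the noise $\eta_1=\nb\sqrt{1-t}$, $\eta_2=0$. Consider instead
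\[
u=-\frac{6z}{(1-t)^2}-\frac{4y_2}{1-t},\qquad \dot z=y_2,\qquad z(0)=y_1(0).
\]
Without noise, $z=x_1$ and the two controllers produce the same trajectories. With noise, put $q=z/(1-t)$ and $s=-\ln(1-t)$. Then
\[
\frac{d}{ds}\begin{bmatrix}q\\x_2\end{bmatrix}
=\begin{bmatrix}1&1\\-6&-4\end{bmatrix}\begin{bmatrix}q\\x_2\end{bmatrix}
+\begin{bmatrix}1\\-4\end{bmatrix}\eta_2+\begin{bmatrix}0\\ \ex^{-s}d\end{bmatrix}.
\]
The eigenvalues are $-1$ and $-2$, so $q$ is bounded and $z\to0$. The impulse response from $\eta_2$ to $x_2$ is $2\ex^{-s}-6\ex^{-2s}$, whose $L^1$ norm is $5/3$. Since $|x_1-z|\le2\nb$, every noise bounded by $\nb$ gives
\[
\limsup_{t\to1^-}|x_1(t)|\le2\nb,\qquad \limsup_{t\to1^-}|x_2(t)|\le\tfrac53\nb .
\]

No such repair exists for the strict-feedforward plant
\[
\dot x_1=x_2+x_3^2+x_3^3,\qquad \dot x_2=x_3,\qquad \dot x_3=u+d .
\]
Its nominal version is small-time null controllable. Near the origin, this follows from the controllable linearization. From an arbitrary state, first steer $(x_2,x_3)$ to zero. Then impose $x_3=\alpha\phi(t)$, where $\phi$ is smooth with short support, $\int\phi=0$ and $\int\phi^3\ne0$. This returns $(x_2,x_3)$ to zero and changes $x_1$ by a cubic polynomial in $\alpha$, which takes every real value. Exact controllers thus exist by Remark~\ref{rem:funnel}. By Theorem~\ref{thm:obstruction} with $\bm{\nu}=\mb{i}$, none of them is robust.

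\section{Conclusion}

When the state is measured and the unactuated dynamics are known and affine in the actuated states, small-time null controllability suffices to combine exact prescribed-time rejection of disturbances of unknown bound with robustness of the state to small noise. For such plants, the divergence of the standard designs can be avoided by giving up the absolute deadline. For generic single-input plants of order at least three, and for linear output feedback with $\operatorname{rank}\mb{C}\mb{E}<\operatorname{rank}\mb{E}$, no causal controller achieves this combination. The remaining nonaffine plants and uncertain unactuated dynamics are left for future work.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:deadline}}

Let $\delta=\min\{\nb,1\}/2$ and let $k\ge1$ be an integer. Suppose that the noise has been defined up to some time before $T$, and continue it by zero, so that $\x(t)\to\mb{0}$. Let $M$ bound both $\|\mb{F}\|$ and the Lipschitz constants of $\mb{F}$ and $\mb{d}(t,\cdot)$ on the ball of radius $k+1$. Choose a later time $s\in(T-1/k,T)$ with
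\[
\|\x(s)\|\le\delta/2,\qquad M(T-s)<\delta/2 .
\]
Let $(\y,\bchi)$ be the noise-free closed-loop solution starting from $(\x(s)+\delta\mb{i},\bchi(s))$ at time $s$. We have $\|\y(s)\|<1$, $\|\y_\xi(s)\|\ge\delta/2$ and $\y_\xi(t)\to\mb{0}$. Since $\|\dot{\y}_\xi\|\le M$ while $\|\y\|\le k$, there is a first time $s'\in(s,T)$ with $\|\y(s')\|=k$.

Apply the input of this solution to the plant from $\x(s)$. The input cancels in $\dot{\y}-\dot{\x}$, so Gronwall's inequality gives $\|\y-\x\|\le\delta\ex^{M(T-s)}<2\delta$ on $[s,s']$. Hence $\x$ is the closed-loop solution for the admissible noise $\bet=\y-\x$ on $[s,s')$, and $\|\x(s')\|\ge k-1$. Repeating this for $k=1,2,\dots$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with two lemmas.

\begin{lemma}\label{lem:plans}
Let the nominal plant be small-time null controllable. For each $j$ there is a finite nondecreasing function $\gamma_j$, with $\gamma_j(s)\to0$ as $s\to0$, such that every $\mb{a}$ has a plan on stage $j$ of size at most $\gamma_j(\|\mb{a}\|)$.
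\end{lemma}

\begin{proof}
Let $\Gamma(\mb{a})<\infty$ be the infimum of the sizes of plans from $\mb{a}$. Small initial states admit small inputs, and these produce small trajectories because $\mb{F}(\mb{0})=\mb{0}$. Hence $\Gamma(\mb{a})\to0$ as $\mb{a}\to\mb{0}$.

Next, fix $\mb{a}$ and an input that steers $(\mb{a},\mb{0})$ to the origin in the first half of the stage. For $\mb{a}'$ near $\mb{a}$, the same input steers $(\mb{a}',\mb{0})$ along a nearby trajectory to a point near the origin. A small input completes the transfer in the second half. Thus $\Gamma$ is locally bounded.

For $\mb{a}\ne\mb{0}$ we have $\Gamma(\mb{a})\ge\|\mb{a}\|>0$, so some plan has size at most $2\Gamma(\mb{a})$. For $\mb{a}=\mb{0}$, take the zero plan. Set $\gamma_j(s)=2\sup_{\|\mb{a}\|\le s}\Gamma(\mb{a})$.
\end{proof}

Let $M=M(S)\ge1$ be nondecreasing in $S$ and bound the norms and Lipschitz constants of $\mb{f}$ and $\mb{G}$ on the ball of radius $S+1$. Define
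\begin{equation}\label{eq:K}
K(S)=2\left[3M+M^2\big(1+(1+S)T\big)\right]\ex^{M(1+S)T}.
\end{equation}

\begin{lemma}\label{lem:average}
Let the closed-loop solution exist on $[0,s')$, and let $s<s'$. Suppose that $\dot{\mb{p}}=\mb{f}(\mb{p})+\mb{G}(\mb{p})\mb{r}$ on $[s,s')$, with $\mb{p}$ absolutely continuous and $\|\mb{p}\|,\|\mb{r}\|\le S$. Then the solution of
\begin{equation}\label{eq:z}
\dot{\mb{z}}=\mb{f}(\mb{z})+\mb{G}(\mb{z})\y_\zeta,\qquad \mb{z}(s)=\mb{p}(s),
\end{equation}
exists on $[s,s')$ and satisfies $\|\mb{z}-\mb{p}\|\le\min\{1,\sup_{[s,s')}\|\mb{w}\|\}/\ell(s)$.
\end{lemma}

\begin{proof}
Put $\theta_i=\arctan w_i$, $\Theta=\sup_{[s,s')}\|\bm{\theta}\|$ and $\lambda=\ell h^2$. Then $\mb{e}=\dot{\bm{\theta}}/\lambda$, the function $\lambda$ is nondecreasing, and $\Theta\le\min\{2,\sup\|\mb{w}\|\}$. While $\|\mb{z}-\mb{p}\|\le1$, we have $\|\dot{\mb{z}}\|\le M(1+S+\dot h)$. Integration by parts gives
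\begin{align*}
\Big\|\int_s^t\mb{G}(\mb{z})\mb{e}\Big\|
&\le\Theta\left[\frac{2M}{\lambda(s)}+M\int_s^t\Big|\frac{d}{dt}\frac1\lambda\Big|+M^2\int_s^t\frac{1+S+\dot h}{\ell h^2}\right]\\
&\le\Theta\,\frac{3M+M^2\big(1+(1+S)T\big)}{\ell(s)h(s)},
\end{align*}
where we used $h\ge1$ and $\int_s^t\dot h/h^2\le1/h(s)$. Now $\y_\zeta=\mb{r}+\mb{e}$, and $\mb{f}+\mb{G}\mb{r}$ has Lipschitz constant at most $M(1+S)$. Gronwall's inequality and $h(s)\ge K(S)$ yield $\|\mb{z}-\mb{p}\|\le\Theta/(2\ell(s))<1$. The estimate therefore persists on all of $[s,s')$.
\end{proof}

Clearly (c) implies (b). Applying the controllers of (b) to the nominal plant without noise produces the inputs required in (a). It remains to assume (a) and prove the three items, which imply (c). We repeatedly use the following consequence of variation of constants: if $\dot v=-a(t)(v-g(t))$ with $a\ge0$, then
\begin{equation}\label{eq:filter}
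|v(t)|\le\ex^{-\int_s^ta}|v(s)|+\operatorname*{ess\,sup}_{[s,t]}|g| .
\end{equation}

\textbf{Item \ref{itm:robust}}: On each stage, the closed loop is a Carath\'eodory equation that is locally Lipschitz in $(\x,\mb{w},h)$. It has a unique maximal solution. The estimates below are derived on its interval of existence. They bound $(\x,\mb{w},h)$, so that this interval is $[0,T)$.

\emph{Step 1: the actuated states.} Let $\bsi=\bze-\mb{r}+\mb{w}$, so that $\mb{e}+\mb{w}=\bsi+\bet_\zeta$. From \eqref{eq:plant} and \eqref{eq:controller},
\begin{equation}\label{eq:inner}
\dot\sigma_i=-a_i(\sigma_i+\eta_{\zeta,i}-q_i),\qquad
\dot w_i=-\mu_i(w_i-\sigma_i-\eta_{\zeta,i}),
\end{equation}
where
\[
a_i=b\varphi\mu_i^2-\mu_i\ge\tfrac12\varphi\mu_i^2,\qquad q_i=\frac{d_i-\dot r_i-\mu_iw_i}{a_i}.
\]
We have $\psi(\|\x\|)\le\max\{\psi(2\|\y\|),\psi(2\nb)\}\le\varphi(\|\y\|)\psi(2\nb)$ and $\mu_i\ge\ell$. With $D=L\psi(2\nb)+\sup\|\dot{\mb{r}}\|$, it follows that
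\begin{equation}\label{eq:q}
|q_i|\le\frac{2D}{\ell^2}+\frac{2|w_i|}{\ell}.
\end{equation}
Taking suprema over any $[0,t]$, we obtain from \eqref{eq:filter}
\[
\sup\|\bsi\|\le\|\bze(0)\|+\nb+D+\tfrac14\sup\|\mb{w}\|,\qquad \sup\|\mb{w}\|\le\sup\|\bsi\|+\nb .
\]
Consequently
\begin{equation}\label{eq:W}
\|\bsi\|,\ \|\mb{w}\|\le W:=2\big(\|\bze(0)\|+D+2\nb\big).
\end{equation}
On $[0,t]$, this bound involves only the values of $\dot{\mb{r}}$ on $[0,t]$. In particular, $\bze$, $\mb{e}$ and $h$ are bounded.

By \eqref{eq:ell} and \eqref{eq:q}, we have $|q_i(t)|\le4W/\ell(t)\le W(T-t)$ and $a_i,\mu_i\ge1/(T-t)$. Apply \eqref{eq:filter} with $s$ defined by $T-s=\sqrt{T(T-t)}$, first to $\sigma_i$ and then to $w_i$. This gives
\begin{equation}\label{eq:decay}
\|\bsi(t)\|\le\nb+W(1+T)\Big(1-\frac tT\Big)^{1/2},\qquad
\|\mb{w}(t)\|\le2\nb+W(2+T)\Big(1-\frac tT\Big)^{1/4}.
\end{equation}
Since $\|\mb{r}\|\le1/j$ on stage $j\ge1$, the state $\bze=\mb{r}+\bsi-\mb{w}$ obeys an estimate of the form \eqref{eq:robust} with noise gain $3$.

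\emph{Step 2: the unactuated states.} Let $\|\x_0\|,L,\nb\le R$. Then $S$ and $W$ are bounded in terms of $R$. Consider a stage $j$ on which the outer loop is on. Let $\mathcal{I}_j$ be this stage, or $[t_j,T)$ if the outer loop is switched off at $t_{j+1}$. A plan continued by zero is still a nominal trajectory, so Lemma~\ref{lem:average} applies on $\mathcal{I}_j$. The solution of \eqref{eq:z} from $\mb{z}(t_j)=\y_\xi(t_j)$ therefore satisfies
\begin{equation}\label{eq:zp}
\|\mb{z}-\mb{p}\|\le\frac1{\ell(t_j)}\le\frac{\delta_{j+1}}{j+2}\qquad\text{on }\mathcal{I}_j .
\end{equation}
The difference $\bm{\Delta}=\bxi-\mb{z}$ satisfies $\|\bm{\Delta}(t_j)\|\le\nb$ and
\[
\dot{\bm{\Delta}}=\mb{f}(\bxi)-\mb{f}(\mb{z})+\big(\mb{G}(\bxi)-\mb{G}(\mb{z})\big)\bze-\mb{G}(\mb{z})\bet_\zeta .
\]
Here $\|\mb{z}\|\le S+1$ and $\|\bze\|\le S+2W$. Hence there is $\Lambda$, depending only on $R$, such that $\|\dot{\bm{\Delta}}\|\le\Lambda(\|\bm{\Delta}\|+\nb)$ while $\|\bm{\Delta}\|\le1$. For $\nb\le N_R:=\min\{R,\ex^{-\Lambda T}/2\}$, Gronwall's inequality gives
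\begin{equation}\label{eq:Delta}
\|\bm{\Delta}(t)\|\le\big(2\ex^{\Lambda(t-t_j)}-1\big)\nb\qquad\text{on }\mathcal{I}_j .
\end{equation}
If $\mb{f}$ is globally Lipschitz and $\mb{G}$ is constant, then $\Lambda$ can be taken independent of $R$, and \eqref{eq:Delta} holds for every $\nb$.

On a stage $j\ge1$ with the outer loop on, we conclude that
\begin{equation}\label{eq:on}
\|\bxi(t)\|\le\frac1j+\frac1{\ell(t_j)}+\big(2\ex^{\Lambda(T-t_j)}-1\big)\nb .
\end{equation}
The same holds on stage $0$ with $S$ in place of $1/j$.

Suppose now that \eqref{eq:test} first fails at $t_J$. Use \eqref{eq:zp} and \eqref{eq:Delta} with $j=J-1$. Since $\mb{p}=\mb{0}$ on $[t_J,T)$, we have $\delta_J<\|\y_\xi(t_J)\|\le\delta_J/(J+1)+2\ex^{\Lambda T}\nb$, that is,
\begin{equation}\label{eq:certificate}
\frac{\delta_J}{J+1}<\frac{2\ex^{\Lambda T}}{J}\,\nb .
\end{equation}
The same two estimates then yield
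\begin{equation}\label{eq:off}
\|\bxi(t)\|\le\Big(2\ex^{\Lambda(T-t_{J-1})}-1+\frac{2\ex^{\Lambda T}}{J}\Big)\nb,\qquad t\in[t_J,T).
\end{equation}
Together, \eqref{eq:decay}, \eqref{eq:on} and \eqref{eq:off} prove \eqref{eq:robust} with $c_R=4\ex^{\Lambda T}$, including the global statement.

\textbf{Item \ref{itm:gain}}: We may assume $\epsilon\le2$. If the outer loop is never switched off, \eqref{eq:on} gives $\limsup\|\bxi\|\le\nb$. Otherwise, since every $\delta_j$ is positive, \eqref{eq:certificate} forces $J\to\infty$ as $\nb\to0$, uniformly for $\|\x_0\|,L\le R$. By \eqref{eq:off}, we then have $\limsup\|\bxi\|\le(1+\epsilon)\nb$ for small $\nb$. Step 1 gives $\limsup\|\bze\|\le3\nb$, which proves the first bound.

Now let $b$ be constant and assume in addition that $\nb<1/4$. Near $T$ we have $\|\y\|\le1$, so $k=b\varphi(\|\y\|)$ is constant. From $\dot\zeta_i=-k\mu_i^2(e_i+w_i)+d_i$, the function $Q=w_i+\zeta_i/(k\mu_i)$ satisfies
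\[
\dot Q=-\mu_iQ+\frac1k\Big(\zeta_i+\frac{d_i}{\mu_i}+\zeta_i\frac{d}{dt}\frac1{\mu_i}\Big).
\]
The term in parentheses is bounded, because
\[
\frac{d}{dt}\frac1{\mu_i}=-\frac{\dot\ell}{\ell\mu_i}-\frac{2\|\mb{e}\|}{h\mu_i}-\frac{2w_ie_i}{1+w_i^2}
\]
is bounded by \eqref{eq:ell} and Step 1. As $\mu_i\ge4/(T-t)$, inequality \eqref{eq:filter} gives $Q\to0$, and hence $w_i\to0$. Therefore $\limsup\|\bze\|=\limsup\|\bsi\|\le\nb$.

\textbf{Item \ref{itm:stable}}: Let $\nb=0$. By \eqref{eq:certificate}, the outer loop is never switched off, and $\mb{z}=\bxi$ on every stage. For $\Sigma=\ell^2\sigma_i$ and $\Omega=\ell w_i$, equations \eqref{eq:inner} become
\[
\dot\Sigma=-\Big(a_i-\frac{2\dot\ell}{\ell}\Big)\Sigma+a_i\ell^2q_i,\qquad
\dot\Omega=-\Big(\mu_i-\frac{\dot\ell}{\ell}\Big)\Omega+\frac{\mu_i}{\ell}\Sigma .
\]
By \eqref{eq:ell}, we have $2\dot\ell/\ell\le a_i/8$ and $\dot\ell/\ell\le\mu_i/4$. On any $[0,t]$, \eqref{eq:filter} and \eqref{eq:q} thus give
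\[
\sup|\Sigma|\le|\Sigma(0)|+3D+3\sup|\Omega|,\qquad \sup|\Omega|\le\tfrac16\sup|\Sigma| .
\]
It follows that $|\Sigma|\le2\ell(0)^2\|\bze(0)\|+6D$, and so
\begin{equation}\label{eq:u}
|u_i|\le h^4(1+w_i^2)^2\,\varphi(\|\x\|)\,\big(2\ell(0)^2\|\bze(0)\|+6D\big).
\end{equation}
The input is therefore bounded.

Finally, let $(\x_0,L)\to(\mb{0},0)$. All limits below are uniform in $b$ and $\mb{d}$. The size of the plan on stage $0$ tends to zero. If the sizes on stages $0,\dots,j$ tend to zero, then so does $\sup_{[0,t_{j+1}]}\|\mb{w}\|$, by \eqref{eq:W}. Lemma~\ref{lem:average} then gives $\bxi(t_{j+1})\to\mb{0}$, so the size on stage $j+1$ tends to zero as well. Since the size on stage $j\ge1$ never exceeds $1/j$, the supremum of all sizes tends to zero. Hence $D\to0$ and $W\to0$. Stability follows from $\|\bxi\|\le\|\mb{p}\|+W$, $\|\bze\|\le\|\mb{r}\|+2W$, $h\le K(S)+2WT$ and \eqref{eq:u}. \qed

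\subsection{Proofs of Proposition~\ref{prop:limits} and Theorem~\ref{thm:obstruction}}

Both proofs use the fact that a late disturbance with a small integral can be imitated by noise.

\begin{lemma}\label{lem:mask}
Fix an exact controller, $\x_0$, $s_0\in[0,T)$ and $0<\nb\le\rho$. Assume that, for every noise bounded by $\nb$ and vanishing on $[0,s_0]$, the closed-loop solution of the nominal plant exists on $[0,T)$ and satisfies $\|\x\|\le\rho$ on $(s_0,T)$. Let $M$ bound $\|\mb{F}\|$ on the ball of radius $2\rho$, and let $s\in(s_0,T)$ satisfy $2M(T-s)<\nb$.

Let $\mb{v}$ be Lipschitz, bounded by $\nb$ and zero on $[0,s]$. Denote by $\y$ the noise-free closed-loop state for $b=1$ and $\mb{d}=\dot{\mb{v}}$. Then $\y$ is also the measurement of a closed-loop solution $\x$ of the nominal plant, with the same input and with a noise bounded by $\nb$ and vanishing on $[0,s]$. Moreover, $\y_\zeta=\bze+\mb{v}$, $\|\y\|\le2\rho$ on $[s,T)$, and $\y(t)\to\mb{0}$ as $t\to T^-$.
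\end{lemma}

\begin{proof}
By exactness, $\y$ exists on $[0,T)$ and tends to zero. Let $\x$ be the response of the nominal plant to the same input. Then $\x=\y$ on $[0,s]$ and $\y_\zeta-\bze=\mb{v}$. Suppose that $\|\y_\xi-\bxi\|$ first reaches $\nb$ at a time $s'<T$. On $[0,s']$, the function $\x$ is the closed-loop solution for the admissible noise that equals $\y-\x$ up to $s'$ and is zero afterwards. Hence $\|\x\|\le\rho$ and $\|\y\|\le2\rho$ on $[s,s']$. This gives $\|\y_\xi(s')-\bxi(s')\|\le2M(T-s)<\nb$, a contradiction. Thus $\x$ exists on $[0,T)$, and $\bet=\y-\x$ has the stated properties.
\end{proof}

\textbf{Proposition~\ref{prop:limits}}: By \eqref{eq:robust}, Lemma~\ref{lem:mask} applies with $\rho=1$ when $\nb$ is small and $s_0$ is close to $T$. Let $\mb{v}$ move linearly from $\mb{0}$ to $\nb\,\mb{i}$ and then stay there. Then $\bze=\y_\zeta-\mb{v}\to-\nb\,\mb{i}$, which proves the first claim.

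For the second, wait until $\zeta_1<-\nb/2$ and move $\mb{v}$ to $-\nb\,\mb{i}$. Then wait until $\zeta_1>\nb/2$ and move $\mb{v}$ back. Continue in this way, with switching times tending to $T$. By causality, each step leaves the earlier noise unchanged, so the procedure defines a noise on $[0,T)$ bounded by $\nb$. For this noise, $\zeta_1$ has infinite variation, and $\dot\zeta_1=u_1$. \qed

\medskip
\textbf{Theorem~\ref{thm:obstruction}}: Scale $\bm{\nu}$ so that $\sum_i|\nu_i|=1$, and let $g(\bze)=\bm{\nu}^T\mb{F}(\mb{0},\bze)$. Choose $\rho$ such that $g(\bze)>0$ for $0<\|\bze\|\le2\rho$. Suppose that the claim fails for some exact controller and some $\x_0$, $\nb$ and $s_0$. We may assume $\nb\le\rho$, and then Lemma~\ref{lem:mask} applies. Let $M$ also be a Lipschitz constant of $\mb{F}$ on the ball of radius $2\rho$, and put
\[
\tau=T-s,\qquad g_0=\min\{g(\bze):\nb/4\le\|\bze\|\le2\rho\}>0 .
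\]
For any $\mb{v}$ as in the lemma, $\y_\xi\to\mb{0}$ implies $\|\y_\xi\|\le M\tau$ on $[s,T)$. Integrating $\bm{\nu}^T\dot{\y}_\xi\ge g(\y_\zeta)-M\|\y_\xi\|$ gives
\[
\int_s^Tg(\y_\zeta)\,dt\le\|\y_\xi(s)\|+M^2\tau^2 .
\]
The point $\y(s)$ lies on the noise-free nominal solution, which does not depend on $\mb{v}$ or $s$. Along that solution, $\bxi$ and $\dot{\bxi}$ both tend to zero, so $\|\y_\xi(s)\|=o(\tau)$. We can therefore fix $s$ such that
\begin{equation}\label{eq:budget}
\int_s^Tg(\y_\zeta)\,dt<\frac{g_0\tau}{12}\qquad\text{for every $\mb{v}$ as in Lemma~\ref{lem:mask}.}
\end{equation}

We construct $\mb{v}=v\,\mb{i}$ by concatenating, from time $s$, full periods of sine waves of amplitude $\nb$. The first period has length $\tau/8$. By causality, the input during a period is determined by the periods chosen so far. Call a period \emph{expensive} if the integral of $\|\mb{u}\|$ over it exceeds $\nb/4$, and \emph{cheap} otherwise. Halve the length after an expensive period, and keep it after a cheap one. Stop as soon as a period ends at or after $s+\tau/2$, and set $v=0$ from then on.

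Suppose that the construction never stops. Then infinitely many expensive periods occur before $s+\tau/2$. The noises given by the lemma for the finite steps agree on the periods already completed. Their limit, continued by zero, is an admissible noise for which $\mb{u}$ is not integrable on $[0,s+\tau/2]$. This contradicts the assumed existence of the solution on $[0,T)$.

The construction therefore stops, and $\mb{v}$ is Lipschitz. The expensive periods have total length at most $\tau/4$, so the cheap ones have total length at least $\tau/4$. During a cheap period, $\zeta_1$ varies by at most $\nb/4$. Hence either $\zeta_1\ge-\nb/4$ throughout the period, or $\zeta_1\le\nb/4$ throughout. Moreover, $v\ge\nb/2$ on one third of the period and $v\le-\nb/2$ on another third. Thus $\|\y_\zeta\|\ge|\zeta_1+v|\ge\nb/4$ on at least one third of each cheap period. Since $g(\y_\zeta)\ge0$ on $[s,T)$, we get $\int_s^Tg(\y_\zeta)\,dt\ge g_0\tau/12$, which contradicts \eqref{eq:budget}. \qed

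\subsection{Proof of Theorem~\ref{thm:output}}

\textbf{Item \ref{itm:diverge}}: Choose $\mb{a}$ with $\|\mb{E}\mb{a}\|=1$ and $\mb{C}\mb{E}\mb{a}=\mb{0}$. For $\kappa>0$ and $s<T$, consider the disturbance that is zero before $s$ and equals $\kappa\mb{a}/(T-s)$ afterwards. The response to it from the zero state, with zero input, is
\[
\bchi(t)=\frac{\kappa}{T-s}\int_0^{\max\{t-s,0\}}\ex^{\mb{A}\theta}\mb{E}\mb{a}\,d\theta .
\]
For fixed $\kappa$, we have $\sup_{[0,T]}\|\mb{C}\bchi\|\to0$ and $\bchi(T)\to\kappa\mb{E}\mb{a}$ as $s\to T$.

Given such responses $\bchi_1,\dots,\bchi_k$, add their disturbances to $\mb{d}$ and take the corresponding noise-free closed-loop solution. Subtracting $\sum_{i\le k}\bchi_i$ from it gives the closed-loop solution $\x^k$ for the disturbance $\mb{d}$ and the noise $\mb{C}\sum_{i\le k}\bchi_i$. By exactness, $\x^k(t)\to-\sum_{i\le k}\bchi_i(T)$.

Set $s_0'=0$ and proceed recursively. Choose $\kappa_k$ large, and then $s_k>\max\{s_{k-1}',T-1/k\}$ close enough to $T$, so that
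\[
\Big\|\sum_{i\le k}\bchi_i(T)\Big\|>k,\qquad \sup_{[0,T]}\|\mb{C}\bchi_k\|\le2^{-k}\nb .
\]
Then choose $s_k'\in(s_k,T)$ with $\|\x^k(s_k')\|>k$. The noise $\bet=\sum_k\mb{C}\bchi_k$ is continuous and bounded by $\nb$. By causality, its solution agrees with $\x^k$ on $[0,s_k']$ for every $k$, which proves the claim.

\textbf{Item \ref{itm:iff}}: \emph{Necessity.} The condition on $\mb{C}\mb{E}$ follows from item~\ref{itm:diverge}. With $\mb{d}=\mb{0}$, a nonzero uncontrollable component cannot vanish in finite time, so $(\mb{A},\mb{B})$ is controllable.

Suppose that $(\mb{a},\mb{a}')\ne\mb{0}$ lies in the kernel of the matrix in \eqref{eq:zeros}. Then $\mb{a}\ne\mb{0}$ because $\mb{E}$ has full column rank, and after complex scaling $\operatorname{Re}\mb{a}\ne\mb{0}$. The function $\bchi(t)=\operatorname{Re}(\ex^{\lambda(t-T)}\mb{a})$ solves \eqref{eq:linear} with zero input and the disturbance $\operatorname{Re}(\ex^{\lambda(t-T)}\mb{a}')$, and $\mb{C}\bchi=\mb{0}$. Adding $\bchi$ to a noise-free closed-loop solution therefore gives another one. Since $\bchi(T)\ne\mb{0}$, they cannot both tend to zero.

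\emph{Sufficiency.} Let $\mb{H}=\mb{E}(\mb{C}\mb{E})^+$, $\mb{P}=\mb{I}-\mb{H}\mb{C}$ and $\mb{z}=\mb{P}\x$. Then $\mb{P}\mb{E}=\mb{0}$, $\x=\mb{z}+\mb{H}\mb{C}\x$, and
\begin{equation}\label{eq:uio}
\dot{\mb{z}}=\mb{P}\mb{A}\mb{z}+\mb{P}\mb{A}\mb{H}(\mb{C}\x)+\mb{P}\mb{B}\mb{u},\qquad
\mb{C}\mb{z}=(\mb{I}-\mb{C}\mb{H})(\mb{C}\x).
\end{equation}
If $\mb{P}\mb{A}\mb{a}=\lambda\mb{a}$ and $\mb{C}\mb{a}=\mb{0}$, then $(\mb{a},-(\mb{C}\mb{E})^+\mb{C}\mb{A}\mb{a})$ lies in the kernel of the matrix in \eqref{eq:zeros}, so $\mb{a}=\mb{0}$. Hence $(\mb{P}\mb{A},\mb{C})$ is observable.

Apply $\mb{u}=\mb{0}$ on $[0,T/2]$. The observability Gramian of \eqref{eq:uio} expresses $\mb{z}(T/2)$ as an integral of $\mb{C}\x$ over $[0,T/2]$ against a continuous kernel. Define $\hat{\mb{z}}(T/2)$ by the same integral with $\y$ in place of $\mb{C}\x$. For $t\ge T/2$, propagate $\hat{\mb{z}}$ by the differential equation in \eqref{eq:uio} with the same replacement, and set $\hat{\x}=\hat{\mb{z}}+\mb{H}\y$. The error $\hat{\x}-\x$ depends only on $\bet$. It is bounded on $[T/2,T)$ by $c\nb$, where $c$ depends only on the plant and on $T$.

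In coordinates in which $\mb{B}=[\mb{0}\ \ \mb{I}]^T$, the plant \eqref{eq:linear} has the form \eqref{eq:plant}, \eqref{eq:affine} with $\mb{f}$ linear, $\mb{G}$ constant and $b=1$. All terms of $\dot{\bze}$ other than $\mb{u}$ are treated as a disturbance, which satisfies \eqref{eq:uncertainty} with $\psi(s)=1+s$. The nominal plant is feedback equivalent to $(\mb{A},\mb{B})$, so it is small-time null controllable. Apply the controller of Theorem~\ref{thm:main} on $[T/2,T)$ with the measurement $\hat{\x}$. On $[0,T/2]$, the state is bounded by a constant times $\|\x_0\|+L$. The global statement of Theorem~\ref{thm:main}-\ref{itm:robust} now gives global robust exactness. \qed

\begin{thebibliography}{99}

\bibitem[Abdel Aal et al.(2026)]{AbdelAal2026}
Abdel Aal, O.F., Chen, J., Viola, J., Chen, Y. (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

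\bibitem[Aldana-L\'opez et al.(2023)]{Aldana2023}
Aldana-L\'opez, R., Seeber, R., Haimovich, H., G\'omez-Guti\'errez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. \emph{Automatica}, 158, 111284.

\bibitem[Chitour et al.(2020)]{Chitour2020}
Chitour, Y., Ushirobira, R., Bouhemou, H. (2020). Stabilization for a perturbed chain of integrators in prescribed time. \emph{SIAM J. Control Optim.}, 58(2), 1022--1048.

\bibitem[Coron(1995)]{Coron1995}
Coron, J.-M. (1995). On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.}, 33(3), 804--833.

\bibitem[Coron and Nguyen(2017)]{CoronNguyen2017}
Coron, J.-M., Nguyen, H.-M. (2017). Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. \emph{Arch. Ration. Mech. Anal.}, 225, 993--1023.

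\bibitem[Hautus(1983)]{Hautus1983}
Hautus, M.L.J. (1983). Strong detectability and observers. \emph{Linear Algebra Appl.}, 50, 353--368.

\bibitem[Ilchmann et al.(2002)]{Ilchmann2002}
Ilchmann, A., Ryan, E.P., Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.

\bibitem[Kurzweil and Jarn\'ik(1987)]{Kurzweil1987}
Kurzweil, J., Jarn\'ik, J. (1987). Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.}, 38, 241--256.

\bibitem[Ledyaev and Sontag(1997)]{Ledyaev1997}
Ledyaev, Y.S., Sontag, E.D. (1997). A remark on robust stabilization of general asymptotically controllable systems. In \emph{Proc. Conf. on Information Sciences and Systems}, Baltimore.

\bibitem[Levant(1998)]{Levant1998}
Levant, A. (1998). Robust exact differentiation via sliding mode technique. \emph{Automatica}, 34(3), 379--384.

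\bibitem[Polyakov and Krstic(2023)]{Polyakov2023}
Polyakov, A., Krstic, M. (2023). Fixed-time stabilization with a prescribed constant settling time by static feedback for delay-free and input delay systems. arXiv:2307.01621.

\bibitem[Seeber and Haimovich(2023)]{Seeber2023}
Seeber, R., Haimovich, H. (2023). Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148, 110725.

\bibitem[Song et al.(2017)]{Song2017}
Song, Y., Wang, Y., Holloway, J., Krstic, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica}, 83, 243--251.

\bibitem[Song et al.(2023)]{Song2023}
Song, Y., Ye, H., Lewis, F.L. (2023). Prescribed-time control and its latest developments. \emph{IEEE Trans. Syst. Man Cybern. Syst.}, 53. arXiv:2210.12712.

\bibitem[Zhang and Fridman(2026)]{Zhang2026}
Zhang, K.-K., Fridman, E. (2026). Using artificial delays for prescribed/fixed-time static output feedback control of linear systems. arXiv:2610.33878.

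\end{thebibliography}

\end{document}
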